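\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ft}{\tilde f}
\newcommand{\eapp}{\epsilon_{\mathrm{approx}}}

\title{A Dichotomy for Amortized Sampling\\ in the Gaussian Kernel Exponential Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial estimators of exponential families replace the partition function by an optimization over neural samplers. Their guarantees depend on how well such samplers approximate the model. We determine the exponent of this approximation error for the Gaussian kernel on $[-1,1]^d$, with bandwidth $\sqrt d$, uniform base measure and natural parameters of RKHS norm at most $B$. A small network with independent output coordinates always achieves KL divergence $O(B^{2/3})$. For ReLU networks of polynomial size and any depth we prove a dichotomy. If the solutions of every Boolean circuit have a polynomial-size sampler, the error can be made inverse polynomially small. Otherwise, for every $\delta>0$ and arbitrarily large $B$, it is at least $B^{2/3-\delta}$. The second case holds if keyless multi-collision-resistant hash functions exist, and also under a worst-case assumption about computation with advice. In that case the learned energy fails as well. Doubly dual embedding, solved to global optimality with an exact KL term, has worst-case KL risk at least $B^{2/3-\delta}$ for every polynomial-size sampler class that contains the base measure. This holds for a polynomial range of penalties, at sample sizes for which exact penalized maximum likelihood has vanishing risk.
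\end{abstract}

\section{Introduction}\label{sec:intro}

The kernel exponential family consists of the densities $p_f\propto p_0e^{f}$ with $f$ in a reproducing kernel Hilbert space (RKHS) \citep{CanSmo06}. Its penalized likelihood is concave, but both fitting the model and using it call for samples from $p_f$. Score matching removes this need during fitting \citep{Sri17}, and leaves it in place afterwards.

\citet{Dai19} proposed to deal with both difficulties at once. Their \emph{doubly dual embedding} (DDE) trains $f$ against a neural transport map. The map stands in for the partition function during training and serves as a cheap sampler later, so that the cost of sampling is amortized. Their error bound contains the term $\sup_f\inf_q\KL{q}{p_f}$, where $q$ ranges over the samplers. They argue that simple parametric samplers make this term large and that transport maps are flexible enough to make it small. The second dualization in their method is there to permit such maps. They do not bound the term by the size of the network.

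The question underneath is whether a model with a short energy function has a small sampler at all, when unlimited time may be spent on finding it. Known hardness results concern a different question. It is hard to sample from a Boltzmann machine given its parameters \citep{LonSer10}, and from an exponential family with polynomial energy \citep{Pab23}. \citet{RisVuo26} show, under cryptographic assumptions, that sampling from Ising models stays hard when training data are also supplied. These results restrict efficient algorithms and are compatible with the existence of a small sampler for each model. Lower bounds on representation are available for particular kinds of sampler, such as autoregressive models \citep{Lin21} and maps with small gradients \citep{Sal22,Tam26}.

The closest quantitative results concern mean-field approximation. For an Ising model on $d$ spins with interaction matrix $J$, some product distribution has KL error $O((d\|J\|_F)^{2/3})$ \citep{JKR19}. \citet{JKM18} show that this order is unavoidable for variational families that satisfy certain closure conditions and omit some fixed Ising model. Their hard instance consists of many copies of the omitted model. Polynomial-size networks approximate that instance easily.

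In this paper we study the Gaussian kernel family on the cube, with $\|f\|\le B$. In Section~\ref{sec:upper} we show that a network with independent output coordinates achieves error $O(B^{2/3})$ in every dimension. In Section~\ref{sec:hard} we isolate a statement about Boolean circuits, the existence of \emph{hard sets}, and derive it from either of two complexity assumptions. Section~\ref{sec:theory} contains the main results. If hard sets do not exist, polynomial-size networks make the approximation error vanish. If they exist, then for arbitrarily large $B$ no polynomial-size network has worst-case error below $B^{2/3-\delta}$. Thus deep transport maps either remove the error, or have the same worst-case exponent as independent coordinates.

A large term in an upper bound does not show that an estimator is inaccurate. One could hope that a poor sampler still guides the energy to the right place. We prove that, if hard sets exist, the density fitted by DDE also has worst-case KL risk at least $B^{2/3-\delta}$. The theorem assumes global optimization, an exact KL term, a sampler class containing $p_0$, and a penalty between $B^{-c}$ and $B^{-4/3}$. It covers both orders of the saddle-point problem, and for the max-min order the exponent is attained. With the same data and a suitable penalty in this range, exact penalized maximum likelihood has risk $O(1/B)$.

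\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the RKHS norm.

\subsection{Kernel exponential family}

Throughout, $\Omega=[-1,1]^d$, the base measure $p_0$ is uniform, and $\Hc$ is the RKHS on $\Omega$ of
\[
k(x,x')=\exp\bigl(-|x-x'|^2/(2d)\bigr).
\]
This bandwidth has the order that the median heuristic selects under $p_0$. For $f\in\Hc$ let $A(f)=\log\E_{p_0}e^f$ and $p_f=p_0e^{f-A(f)}$. Write $k_x=k(x,\cdot)$ and $\mu_q=\E_qk_x$. Then
\begin{equation}\label{eq:gibbs}
\KL{q}{p_f}=\KL{q}{p_0}-\ip{f}{\mu_q}+A(f).
\end{equation}
Since $\|k_x\|=1$ and $\|k_x-k_{x'}\|^2=2-2k(x,x')\le |x-x'|^2/d$,
\begin{equation}\label{eq:lip}
|f(x)|\le\|f\|,\qquad |f(x)-f(x')|\le\|f\|\,|x-x'|/\sqrt d .
\end{equation}
Put $w(x)=e^{-|x|^2/(2d)}$, which lies in $[\frac12,1]$ on $\Omega$. The kernel has the feature map $(w(x)x^{\otimes j}/\sqrt{j!\,d^j})_{j\ge0}$. Hence every tensor $T$ of order $j$ satisfies
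\begin{equation}\label{eq:tensor}
\bigl\|x\mapsto w(x)\ip{T}{x^{\otimes j}}\bigr\|\le\sqrt{j!\,d^j}\,\|T\|_F .
\end{equation}

\subsection{Transport maps}

Let $\Pc_s$ be the set of distributions on $\Omega$ of the form $G(\xi)$. Here $\xi$ is a vector of independent uniform variables on $[0,1]$, and $G$ is a feedforward ReLU network with at most $s$ nodes and edges in total, whose weights and biases lie in $[-2^s,2^s]$. The depth and the wiring are arbitrary. The quantity of interest is
\[
\eapp(d,B,s)=\sup_{\|f\|\le B}\ \inf_{q\in\Pc_s}\KL{q}{p_f}.
\]
The network may depend on $f$ in any way.

Our lower bounds use one property of $\Pc_s$. All activations of $G$, and its sensitivities to inputs and weights, are at most $2^{O(s^2)}$. So fixed-point arithmetic gives a Boolean circuit of size $\mathrm{poly}(s)$ that reads the leading binary digits of $\xi$ and returns every coordinate of $G(\xi)$ to within $2^{-s}$. We call this circuit the \emph{simulation} of $G$.

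\subsection{Doubly dual embedding}

Given $X_1,\dots,X_n$ drawn independently from $p_{f^*}$, let $\hat\mu=\frac1n\sum_ik_{X_i}$. For a penalty $\eta>0$ define
\[
\ell_\mu(f,q)=\ip{f}{\mu-\mu_q}-\frac\eta2\|f\|^2+\KL{q}{p_0}.
\]
DDE represents the last term as $\sup_\nu\{\E_q\nu-\E_{p_0}e^\nu+1\}$. We leave $\nu$ unrestricted, so that this representation is exact. A weakly closed class of samplers $\Qc\ni p_0$, for example $\Pc_s$ with $s\ge3d$, gives two problems:
\begin{equation}\label{eq:dde}
\max_{f\in\Hc}\min_{q\in\Qc}\ell_{\hat\mu}(f,q)
\qquad\text{and}\qquad
\min_{q\in\Qc}\max_{f\in\Hc}\ell_{\hat\mu}(f,q).
\end{equation}
They can differ because $\Qc$ need not be convex. In either order, $\ft$ denotes the $f$-component of a global solution, chosen as a measurable function of $\hat\mu$. When $\Qc$ contains all distributions, the max-min solution is the exact penalized maximum likelihood estimator (MLE), by \eqref{eq:gibbs}.

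\section{Samplers with Independent Coordinates}\label{sec:upper}

The choice $q=p_0$ gives $\eapp\le 2B$. Transforming each coordinate separately already does much better.

\begin{theorem}[Product samplers]\label{thm:product}
For every $d$, every $f\in\Hc$ and every integer $J\ge1$, there is a product distribution $q\in\Pc_{5dJ}$, generated with one hidden layer, such that
\[
\KL{q}{p_f}\le3\|f\|^{2/3}+4\|f\|/J .
\]
In particular, $\eapp(d,B,s)\le7B^{2/3}$ whenever $B\ge1$ and $s\ge10dB^{1/3}$.
\end{theorem}

\begin{proof}
We may assume $f\ne0$. Put $\theta=\|f\|^{2/3}$ and $\phi(x)=d^{-1/2}(x_j,x_j^2)_{j\le d}$, so that $|\phi|^2\le2$. Let $\Lambda(h)=\log\E_{p_f}e^{\ip h\phi}$. Choose $h$ to maximize $\Lambda(h)-|h|^2/(2\theta)$, and let $q_h\propto p_fe^{\ip h\phi}$. The first and second order conditions, and comparison with $h=0$, give
\[
\E_{q_h}\phi=h/\theta,\qquad \Cov_{q_h}(\phi)\preceq I/\theta,\qquad \Lambda(h)\ge|h|^2/(2\theta).
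\]
Therefore $\KL{q_h}{p_f}=|h|^2/\theta-\Lambda(h)\le|h|^2/(2\theta)\le\theta$.

Let $\bar q$ be the product of the marginals of $q_h$. Its covariance of $\phi$ consists of the diagonal $2\times2$ blocks of $\Cov_{q_h}(\phi)$, so it is also at most $I/\theta$. Consider $Y=|X-X'|^2/d$ for independent $X$ and $X'$, each drawn from either $q_h$ or $\bar q$. Its mean $\bar Y$ is the same in all cases, since it depends only on marginals. With one argument fixed at $x'$, $Y$ is an affine function of $\phi$ at the other argument. The coefficient vector is $d^{-1/2}(-2x'_j,1)_{j\le d}$, of squared length at most $5$. The Efron--Stein inequality gives $\mathrm{Var}\,Y\le10/\theta$. The second derivative of $e^{-y/2}$ lies in $[0,\frac14]$ for $y\ge0$, so in all cases
\[
e^{-\bar Y/2}\le\E k(X,X')\le e^{-\bar Y/2}+\frac{5}{4\theta}.
\]
Expanding the square yields $\|\mu_{q_h}-\mu_{\bar q}\|^2\le5/(2\theta)$. Since $p_0$ is a product, $\KL{\bar q}{p_0}\le\KL{q_h}{p_0}$. By \eqref{eq:gibbs},
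\[
\KL{\bar q}{p_f}\le\theta+\|f\|\sqrt{5/(2\theta)}\le3\|f\|^{2/3}.
\]

Now average each marginal of $\bar q$ over $J$ equal intervals, and then mix it with the uniform distribution, giving the latter weight $J^{-2}$. Neither step increases the divergence from $p_0$. Each step admits a coupling with $\E|X-X'|^2/d\le4/J^2$, so by \eqref{eq:lip} it changes the mean of $f$ by at most $2\|f\|/J$. The resulting quantile functions are piecewise linear, with $J$ pieces and slopes at most $2J^2$. Each is computed by $J$ ReLU units. For the last claim take $J=\lceil B^{1/3}\rceil$.
\end{proof}

\begin{corollary}[Upper bounds on the risk]\label{cor:risk}
Let $\|f^*\|\le B$ with $B\ge1$.
\begin{itemize}
\item[{\bf i)}] The exact penalized MLE satisfies $\E\,\KL{p_{f^*}}{p_{\ft}}\le\eta B^2/2+1/(n\eta)$.
\item[{\bf ii)}] If $\Qc=\Pc_s$ with $s\ge10dB^{1/3}$, $\eta=B^{-4/3}$ and $n\ge1/\eta$, the max-min solution satisfies $\E\,\KL{p_{f^*}}{p_{\ft}}\le39B^{2/3}$.
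\end{itemize}
\end{corollary}

\begin{proof}
Let $e(f)=\inf_{q\in\Qc}\KL q{p_f}\ge0$. By \eqref{eq:gibbs}, $\ft$ maximizes $\ip f{\hat\mu}-A(f)+e(f)-\frac\eta2\|f\|^2$. Comparing $\ft$ with $f^*$, and writing $\varsigma=\hat\mu-\mu_{p_{f^*}}$, we get
\[
\KL{p_{f^*}}{p_{\ft}}\le\ip{\ft-f^*}{\varsigma}+e(\ft)-\tfrac\eta2\|\ft\|^2+\tfrac\eta2B^2 .
\]
We have $\E\varsigma=0$, $\E\|\varsigma\|^2\le1/n$ and $\ip{\ft}{\varsigma}\le\frac\eta4\|\ft\|^2+\|\varsigma\|^2/\eta$. The risk is therefore at most
\[
\tfrac\eta2B^2+\tfrac1{n\eta}+\sup_f\bigl\{e(f)-\tfrac\eta4\|f\|^2\bigr\}.
\]
In case i) the supremum is zero. In case ii) put $v=\|f\|/B$. Theorem~\ref{thm:product} bounds the expression in braces by $B^{2/3}(3v^{2/3}+4v-v^2/4)$. This is at most $37B^{2/3}$, because $3v^{2/3}\le2v+1$.
\end{proof}

\paragraph{Remark (connections to mean-field approximation):} The exponent $2/3$ is the one found by \citet{JKM18} and \citet{JKR19} for Ising models and for Markov random fields of fixed order. The idea of paying a little entropy to make a covariance small underlies correlation rounding and the decomposition of \citet{Eld20}. Theorem~\ref{thm:product} applies that idea to continuous variables with interactions of every order.

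\section{Sets without Small Samplers}\label{sec:hard}

Circuits are built from NAND gates, and their size counts inputs and gates. For a satisfiable circuit $C$, let $U_C$ be the uniform distribution on the inputs that it accepts.

\begin{definition}\label{def:hard}
Let $C$ be a satisfiable circuit of size $m$. An \emph{$\alpha$-sampler} for $C$ is a circuit that, on uniform random bits, outputs each string $z$ with probability at least $\alpha\rho(z)$, for some distribution $\rho$ with $\TV(\rho,U_C)\le1/m$.

We say that \emph{hard sets exist} if, for every $b$, there are satisfiable circuits of arbitrarily large size $m$ that have no $1$-sampler of size at most $m^b$. We say that \emph{strongly hard sets exist} if the same holds for $m^{-b}$-samplers.
\end{definition}

A $1$-sampler is simply a sampler with total variation error at most $1/m$. The second statement implies the first. Both follow from either of the assumptions below.

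\begin{proposition}\label{prop:assumptions}
Strongly hard sets exist if one of the following holds.
\begin{itemize}
\item[{\bf a)}] \emph{(Keyless multi-collision resistance.)} There are a polynomial-time function $h:\{0,1\}^{2\lambda}\to\{0,1\}^\lambda$ and a polynomial $M$ with the following property. Every probabilistic polynomial-time algorithm with advice of polynomial length $L(\lambda)$ has negligible probability of finding $M(\lambda,L(\lambda))$ distinct inputs with the same value of $h$.
\item[{\bf b)}] \emph{(Worst-case hardness with advice.)} For every $\kappa\in(0,1)$ there is a language with unique witnesses, verifiable in time $O(2^{\kappa\lambda})$ on inputs of length $\lambda$, that cannot be decided in time $O(2^{2\lambda})$ with $2^{(1-\kappa)\lambda}$ bits of advice.
\end{itemize}
\end{proposition}

The short proof is in Appendix~\ref{app:assumptions}. Assumption a) is the keyless form, with a polynomial collision bound, of the notion introduced by \citet{BKP18}. It says that an adversary cannot find many more collisions than it can store. In b), exhaustive search takes doubly exponential time and the full truth table takes $2^\lambda$ bits. The assumption says that reaching time $2^{2\lambda}$ requires advice almost as long as the table. In both cases a sampler would be a short description of too many solutions. Related notions of incompressibility appear in \citet{BLM05} and \citet{BitLin18}.

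\paragraph{Remark (the role of the assumptions):} These assumptions are less standard than $\mathsf{P}\ne\mathsf{NP}$ or the existence of one-way functions, and we do not derive hard sets from either of those. The obstacle is that the sampler depends on the circuit, so it may contain any secret key used to build the circuit. An unconditional proof is also out of reach. Solutions of a circuit can be sampled almost uniformly with an $\mathsf{NP}$ oracle \citep{JVV86}, so hard sets imply $\mathsf{NP}\not\subseteq\mathsf{P}/\mathrm{poly}$. The next section shows that the existence of hard sets is \emph{equivalent} to our lower bound on $\eapp$.

\section{Theoretical Analysis}\label{sec:theory}

We first treat the best sampler for a known model, and then the estimator.

\subsection{Approximation Error}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
\leavevmode
\begin{itemize}
\item[{\bf i)}] If hard sets do not exist, there is a constant $c$ such that $\eapp\bigl(d,B,(2dB/\varepsilon)^c\bigr)\le\varepsilon$ for all $d,B\ge1$ and $\varepsilon\in(0,1)$.
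\item[{\bf ii)}] Suppose that hard sets exist, and fix an integer $c\ge2$ and $\delta\in(0,\frac23)$. There are arbitrarily large $B$, with a dimension $d\le B^{2/3}$ and a function $f$ of norm at most $B$, such that
\[
\KL q{p_f}\ge B^{2/3-\delta}\qquad\text{for every }q\in\Pc_{B^c}.
\]
\item[{\bf iii)}] If strongly hard sets exist, one can require in ii) that also $\TV(q,p_f)\ge1-B^{-c}$ for every $q\in\Pc_{B^c}$.
\end{itemize}
\end{theorem}

The proof is in Appendices~\ref{app:easy}--\ref{app:hard}. By Theorem~\ref{thm:product}, the exponent in ii) cannot be raised. Part iii) shows that the failure is not peculiar to the reverse KL divergence: every small sampler is almost singular to the model.

The exponent has a simple source. We encode many copies of a hard circuit in a quadratic energy on $d$ variables, with so many copies that the size of each is a small power of $d$. A small sampler loses some divergence on a typical copy, for a total close to $d$. The quadratic form has Frobenius norm close to $\sqrt d$, so \eqref{eq:tensor} gives $B$ close to $d^{3/2}$.

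\subsection{Statistical Error}

\begin{theorem}[Lower bound for DDE]\label{thm:estimator}
Suppose that hard sets exist, and fix an integer $c\ge2$ and $\delta\in(0,\frac23)$. There are arbitrarily large $B$, with a dimension $d\le B^{2/3}$, for which the following holds. Let $\Qc$ be any weakly closed class with $p_0\in\Qc\subseteq\Pc_{B^c}$. Let $B^{-c}\le\eta\le B^{-4/3}$ and $n\ge1/\eta$. Then, for either order in \eqref{eq:dde},
\[
\sup_{\|f^*\|\le B}\E\,\KL{p_{f^*}}{p_{\ft}}\ge B^{2/3-\delta}.
\]
\end{theorem}

For example, take $c\ge3$, $\eta=B^{-3}$ and any $n\ge B^4$. The exact penalized MLE has risk at most $2/B$ by Corollary~\ref{cor:risk}, while the worst-case risk of DDE diverges. The sampler may be large enough to memorize the data. Corollary~\ref{cor:risk} also shows that the exponent $2/3$ is attained in the max-min order.

We have no description of the optimal network, so the proof works with the optimal \emph{value}. Let $V(\hat\mu)$ be the value of the chosen problem in \eqref{eq:dde}. The next lemma needs no complexity assumption and no convexity of $\Qc$.

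\begin{lemma}[Derivative of the value]\label{lem:path}
Let $\Qc\ni p_0$ be weakly closed and let $n\eta\ge1$. Let $f_K=f_0+Kg$ for $K\in\mathbb{R}$, where $f_0,g\in\Hc$ and $0\le g\le1$. Write $P_K=p_{f_K}$, and let $\E_K$ denote expectation over data from $P_K$. Define
\[
W(K)=\E_KV(\hat\mu),\qquad\Delta(K)=W(K)-\KL{P_K}{p_0}.
\]
Then $W\ge0$, $\Delta$ is differentiable, and
\[
\Delta'(K)\le\E_K\KL{P_K}{p_{\ft}}+2+2\sqrt{W(K)} .
\]
\end{lemma}

Roughly, $\Delta$ measures the entropy that samplers in $\Qc$ must give up to match the moments of $P_K$. The lemma says that this deficit can rise quickly only where the estimator is inaccurate. We construct a path with a first-order phase transition. Over a short interval of $K$, the model changes from almost exactly $p_0$ to a mixture of $p_0$ and a phase that is hard to sample. The deficit rises from a constant to nearly $d$, and the theorem follows. Details are in Appendices~\ref{app:path} and~\ref{app:estimator}.

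\paragraph{Remark (connections to thermodynamic integration):} Recovering a free energy from its derivative along a path is classical \citep{GelMen98}. \citet{Mon15} used the relation between parameter estimates and free energies to prove hardness for estimators based on sufficient statistics. Here the estimator has unlimited running time, and only the size of its sampler is restricted.

\section{Conclusion}\label{sec:conclusion}

For the Gaussian kernel exponential family on the cube, sampling can be amortized by polynomial-size networks exactly when it can be amortized for all Boolean circuits. If it cannot, the worst-case error of the best sampler has exponent $2/3$ in the RKHS norm, which independent coordinates already achieve. The same lower bound then applies to DDE under the conditions of Theorem~\ref{thm:estimator}. These are worst-case statements with growing $d$ and $B$, so they do not conflict with consistency for a fixed model. Theorem~\ref{thm:estimator} does not cover a restricted class for the second dual variable $\nu$, although Theorem~\ref{thm:dichotomy} limits the sampler however it is trained. We also leave open the exponent for a Gaussian base measure.

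\appendix

\section{Proof Details}

\subsection{Proof of Proposition~\ref{prop:assumptions}}\label{app:assumptions}

Suppose that strongly hard sets do not exist. Then, for some integer $b$, every satisfiable circuit of sufficiently large size $m$ has an $m^{-b}$-sampler of size at most $m^b$. We refute both assumptions.

\textbf{a)} Let $C$ test whether $h(x)$ equals its most popular value. It has size $m=\mathrm{poly}(\lambda)$ and at least $2^\lambda$ solutions. Give $C$ and its sampler as advice, of polynomial length $L$, and put $M=M(\lambda,L)$. For large $\lambda$ we have $M\le2^\lambda/4$. While fewer than $M$ solutions are known, a run of the sampler produces a new one with probability at least $m^{-b}(1-\frac1m-\frac14)\ge m^{-b}/2$. By Markov's inequality, $4Mm^b$ runs find $M$ solutions with probability at least $\frac12$.

\textbf{b)} Take $\kappa$ small in terms of $b$, and any language with unique witnesses as in the statement. For large $\lambda$, write its verifier as a circuit on pairs of an input and a witness, padded with idle gates to size $m=\lceil2^{3\kappa\lambda}\rceil$. Its solution set $S$ has at most $2^\lambda$ elements. If $S$ is empty, one bit of advice suffices. Otherwise at most $2|S|/m$ elements of $S$ have $\rho(z)<1/(2|S|)$. The sampler outputs each of the others with probability at least $m^{-b}2^{-\lambda-1}$.

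Run the sampler on $m^{b+1}2^{\lambda+1}$ pairwise independent seeds, which are specified by $O(m^b+\lambda)$ bits. By Chebyshev's inequality, each of these other elements is missed with probability at most $1/m$. So some choice of seeds misses at most $3\cdot2^\lambda/m$ elements of $S$ in total. The advice consists of the sampler, this choice, and the input parts of the missed pairs. Its length is $m^{O(b)}+3\lambda2^\lambda/m\le2^{(1-\kappa)\lambda}$. Accept an input if it is listed, or if one of the runs produces it with a valid witness. This decides the language in time $2^\lambda m^{O(b)}\le2^{2\lambda}$. \qed

\subsection{Proof of Theorem~\ref{thm:dichotomy}, part i)}\label{app:easy}

Let $\|f\|\le B$ and $\kappa\in(0,\frac1{10})$. In this proof, ``polynomial'' means polynomial in $d$, $B$ and $1/\kappa$.

We first shorten $f$ by the perceptron argument. Start from $f'=0$. While $|f(x)-f'(x)|>\kappa$ at some $x$, add $\pm\kappa k_x$ to $f'$, with the sign of $f(x)-f'(x)$. Each step lowers $\|f-f'\|^2$ by at least $\kappa^2$. The process ends with at most $B^2/\kappa^2$ terms and $\sup_\Omega|f-f'|\le\kappa$.

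Partition $\Omega$ into cubes of side $2^{1-l}$, with $l$ the least integer for which this side is at most $\kappa/B$. Let $x_j$ be the center of cube $j$. A circuit of polynomial size computes an integer $M_j$ within $1$ of $e^{f'(x_j)+B+2}/\kappa$. By \eqref{eq:lip}, $\log M_j$ equals $f$ on cube $j$ up to a common additive constant and an error of $3\kappa$. So choosing $j$ with probability proportional to $M_j$, and then a uniform point of cube $j$, gives a distribution within $O(\kappa)$ of $p_f$ in total variation.

This law of $j$ is the first marginal of the uniform distribution on $\{(j,i):0\le i<M_j\}$. A circuit of polynomial size recognizes that set. Pad the circuit to a sufficiently large size, at least $1/\kappa$. Since hard sets do not exist, it has a sampler of polynomial size with error at most $\kappa$.

To turn the sampler into a network, replace each random bit by a symmetric ramp function of a uniform input, with values in $[0,1]$. With a polynomial slope, all of these values are Boolean except with probability $\kappa$. Replace each NAND gate by $1-\max(0,a+a'-1)$, which maps $[0,1]^2$ into $[0,1]$. For each coordinate, output $-1+2^{1-l}(\sum_{i<l}2^ia_i+\xi')$, where the $a_i$ are the corresponding digits of $j$ and $\xi'$ is a fresh uniform input. The law $q$ of the output satisfies $\TV(q,p_f)=O(\kappa)$. Given all inputs other than the $\xi'$, the output is uniform on a cube of side $2^{1-l}$ in $\Omega$. Hence $q/p_f\le2^{ld}e^{2B}$.

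For $v\ge1$ we have $v\log v\le(v-1)(1+\log v)$. Therefore
\[
\KL q{p_f}\le(1+ld+2B)\,\TV(q,p_f).
\]
This is at most $\varepsilon$ when $\kappa$ is a small constant multiple of $(\varepsilon/(dB))^2$. \qed

\subsection{The hard family}\label{app:family}

Fix $c$ and $\delta$, and put $r=2c+4$ and $a=\lceil(8r+36)/\delta\rceil$. Let $C$ be a satisfiable circuit of size $m$. \emph{All inequalities below are asserted for $m$ sufficiently large in terms of $c$ and $\delta$.} Let $t$ be a power of two in $[m^a,2m^a)$, and set
\begin{gather*}
N=tm,\qquad d=2N,\qquad B=m^{4r+18}d^{3/2},\qquad B_0=m^{2r+9}d^{3/2},\\
\sigma=m^{-r},\qquad\gamma=4m^{r+1},\qquad\beta=m^{2r+8},\qquad\tau=t/m^3,\qquad\zeta=d^{-c}.
\end{gather*}
Since $d\ge m^a$ and $\tau=d/(2m^4)$, these choices give
\begin{equation}\label{eq:params}
d^{3/2}\le B\le d^2,\qquad d/m^{2r+5}\ge B^{2/3-\delta},\qquad B^{-4/3}B_0^2\le\tau\sigma .
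\end{equation}

\paragraph{The circuit as a quadratic function.} Encode the values of the $m$ wires by $z\in\{\pm1\}^m$. Let $S$ be the set of encodings of accepting computations. Projection to the input wires maps the uniform distribution on $S$ to $U_C$. For bits $b_1,b_2,b_3$, the standard penalty $b_1b_2-2(b_1+b_2)b_3+3b_3$ vanishes if $b_3=b_1b_2$, and otherwise equals $1$ or $3$. Sum this penalty over the gates, with $b_3$ the negated output of the gate, and add $1$ minus the output bit of $C$. We obtain a multilinear quadratic polynomial $H$ that vanishes on $S$ and takes values in $[1,3m]$ at all other vertices.

By multilinearity, $0\le H\le3m$ on $[-1,1]^m$, and each partial derivative is at most $3m/2$ in absolute value. By Parseval's identity, the coefficient vector of $H$ has length at most $3m$.

\paragraph{The model.} Write $x=(y,v)$, where $y=(y_1,\dots,y_t)$ consists of $t$ blocks of length $m$ and $v\in[-1,1]^N$. Define
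\[
u=\frac1N\sum_jv_j,\qquad R=\sum_{i,j}(1-y_{ij}^2),\qquad U=\beta R+\gamma\sum_iH(y_i),
\]
\[
g=w\,u^r,\qquad f_K=g\cdot(K-U),\qquad P_K=p_{f_K}.
\]
Since $r$ is even, $0\le g\le1$. The factor $u^r$ switches the energy off on the typical set of $p_0$. With $z_i=\sgn(y_i)$, the derivative bound gives
\begin{equation}\label{eq:round}
\Bigl|\sum_iH(y_i)-\sum_iH(z_i)\Bigr|\le2mR .
\end{equation}
Fix $z^*\in S$, and let $T$ be the set of $y$ within $1/\beta$ of $(z^*,\dots,z^*)$ in every coordinate. On $T$ we have $R\le2N/\beta$. Since $2m\gamma\le\beta$,
\begin{equation}\label{eq:box}
p_0(y\in T)=(2\beta)^{-N},\qquad U\le4N\ \text{ on }T .
\end{equation}
For $j\in\{1,2,4\}$ let $D_j=\{|u|\ge j/m\}$. Then $g\ge j^r\sigma/2$ on $D_j$, and $g\le j^r\sigma$ off $D_j$.

\begin{lemma}[Norm]\label{lem:norm}
We have $g\in\Hc$, and $\|f_K\|\le B_0\le B$ for $0\le K\le2dm$.
\end{lemma}

\begin{proof}
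Since $3m\gamma\le\beta$, the homogeneous parts of $K-U$ of degrees $0$, $1$ and $2$ are given by tensors of Frobenius norm at most $2\beta d$, $\beta\sqrt d$ and $2\beta\sqrt d$. The linear form $u$ has a coefficient vector of length $\sqrt{2/d}$. Applying \eqref{eq:tensor} to the three parts gives
\[
\|f_K\|\le\sqrt{(r+2)!}\;2^{r/2}\bigl(2\beta d+\beta d+2\beta d^{3/2}\bigr)\le m\beta d^{3/2}=B_0.
\]
The same inequality \eqref{eq:tensor} shows that $g\in\Hc$.
\end{proof}

\begin{lemma}[Two phases]\label{lem:phases}
Let $Z(K)=\int_{D_4}e^{f_K}dp_0$. For $0\le K\le dm$,
\begin{equation}\label{eq:easy}
p_0(D_4)+\int_{D_4^c}|e^{f_K}-1|\,dp_0\le\zeta .
\end{equation}
Moreover $Z(0)\le\zeta$, $Z(dm)\ge e^{2d}$ and $(\log Z)'\ge\sigma$. In particular $P_{dm}(D_4^c)\le e^{-d}$.
\end{lemma}

\begin{proof}
Under $p_0$, the variable $u$ is sub-Gaussian with variance proxy $1/N$. Hence $p_0(D_4)\le2e^{-8N/m^2}\le\zeta/2$, $\E e^{Nu^2/4}\le\sqrt2$ and $\E u^{2r}=O_r(N^{-r})$. Everywhere $|f_K|\le\beta d\,u^r$. Off $D_4$,
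\[
f_K\le dm\,u^r\le dm(4/m)^2u^2\le Nu^2/8 .
\]
We use $|e^f-1|\le|f|e^{\max(f,0)}$ and the Cauchy--Schwarz inequality. The integral in \eqref{eq:easy} is then $O_r(\beta d^{1-r/2})=O_r(\beta\zeta/d)$, which is at most $\zeta/2$.

Since $f_0\le0$, we have $Z(0)\le p_0(D_4)\le\zeta$. The set $T\times[\frac12,1]^N$ lies in $D_4$ and has $p_0$-measure $(8\beta)^{-N}$. On it $f_{dm}\ge2^{-r-1}dm-4N$, by \eqref{eq:box}. As $\log\beta=O_r(\log m)$, this gives $Z(dm)\ge e^{2d}$. The derivative of $\log Z$ is the mean of $g$ under $P_K(\cdot\mid D_4)$, which is at least $\sigma$. Finally $P_{dm}(D_4^c)\le(1+\zeta)/Z(dm)\le e^{-d}$.
\end{proof}

The next lemma shows that any distribution moderately close to the second phase reveals almost uniform solutions of $C$.

\begin{lemma}[Decoding]\label{lem:decode}
Let $0\le K\le dm$ and $P=P_K(\cdot\mid D_1)$. Suppose that $x\sim q'$ with $\KL{q'}P\le\tau$. Let $\hat x=(\hat y,\hat v)$ be any random vector within $\frac12$ of $x$ in every coordinate, and let $I$ be an independent uniform index in $\{1,\dots,t\}$. Then the law of $\sgn(\hat y_I)$ is within total variation distance $1/(2m)$ of the uniform distribution on $S$.
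\end{lemma}

\begin{proof}
\emph{Step 1: $y$ is close to a vertex.} Fix $v$ with $|u|\ge1/m$. Then $-U\le f_K\le dm-\sigma\beta R/2$. By \eqref{eq:box}, the average of $e^{f_K}$ over uniform $y$ is at least $(2e^4\beta)^{-N}\ge e^{-dm}$. So the conditional density of $y$ under $P$, relative to the uniform distribution, is at most $\exp(2dm-\sigma\beta R/2)$. The chain rule, and the nonnegativity of the divergence from the uniform distribution, give $\tau\ge\sigma\beta\,\E_{q'}R/2-2dm$. Hence
\begin{equation}\label{eq:R}
\E_{q'}R\le\frac{6dm}{\sigma\beta}=12\,t\,m^{-r-6}.
\end{equation}

\emph{Step 2: the signs are almost uniform on $S$.} Let $\pi(z)\propto e^{-2mH(z)}$ on $\{\pm1\}^m$. Its normalizing constant lies between $|S|$ and $|S|+2^me^{-2m}\le|S|(1+e^{-m})$. So $\pi$ is within $e^{-m}$ of the uniform distribution on $S$.

Condition on $v$ and on the absolute values of all coordinates of $y$. This fixes $g$ and $R$. Under $P$, the signs $z=(z_1,\dots,z_t)$ then have probability proportional to $\exp(-g\gamma\sum_iH(y_i))$, where $2m\le g\gamma\le\gamma$. By \eqref{eq:round}, this weight is at most $e^{2m\gamma R}\prod_ie^{-2mH(z_i)}$. The sum of the weights is at least $|S|^te^{-2m\gamma R}$. Thus the conditional probability of $z$ is at most
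\[
\exp(4m\gamma R+te^{-m})\,\pi^{\otimes t}(z).
\]
Let $\rho$ be the law of $z_I$ under $q'$. We apply the chain rule, then convexity of the divergence, and its superadditivity with respect to a product measure. This gives
\[
\tau\ge t\,\KL\rho\pi-4m\gamma\,\E_{q'}R-te^{-m}.
\]
By \eqref{eq:R}, $4m\gamma\,\E_{q'}R\le192\,t/m^4$. So $\KL\rho\pi\le2m^{-3}$, and Pinsker's inequality yields $\TV(\rho,\pi)\le m^{-3/2}$.

\emph{Step 3: rounding.} If $\sgn(\hat y_I)\ne z_I$, then block $I$ has a coordinate in $[-\frac12,\frac12]$. This has probability at most $\frac43\E_{q'}R/t\le m^{-3}$. The total error is at most $e^{-m}+m^{-3/2}+m^{-3}\le1/(2m)$.
\end{proof}

\begin{lemma}[Cost of the second phase]\label{lem:cost}
There is $b_0$, depending only on $c$ and $\delta$, with the following property. If $C$ has no $1$-sampler of size at most $m^{b_0}$, then for all $q\in\Pc_{B^c}$ and $0\le K\le dm$,
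\[
\KL q{P_K}\ge\tau\bigl(q(D_2)-\sigma\bigr)-\log2 .
\]
\end{lemma}

\begin{proof}
We may assume $q(D_2)\ge\sigma$. Let $x=G(\xi)$ have law $q$, and let $\hat x$ be the output of the simulation of $G$. Its error is at most $2^{-d}$ in each coordinate. Let $E$ be the event that the average of $\hat v$ has absolute value at least $3/(2m)$. Then $\{x\in D_2\}\subseteq E\subseteq\{x\in D_1\}$. Let $q'$ be the law of $x$ given $E$.

The divergence of a mixture of two distributions is at least the corresponding mixture of their divergences, minus $\log2$. Since $q'$ is supported on $D_1$,
\[
\KL q{P_K}\ge\Pr(E)\,\KL{q'}{P_K}-\log2\ge q(D_2)\,\KL{q'}{P_K(\cdot\mid D_1)}-\log2 .
\]
It remains to show that the last divergence exceeds $\tau$. Suppose it does not. Run the simulation $m/\sigma$ times and keep the first run in which $E$ occurs. There is such a run except with probability $e^{-m}$. Output the signs of a uniformly chosen block of that run, restricted to the input wires. By Lemma~\ref{lem:decode}, the output is within $1/(2m)+e^{-m}\le1/m$ of $U_C$. This circuit has size polynomial in $B^c$ and $m^{r+1}$. Since $B\le d^2\le(4m^{a+1})^2$, its size is at most $m^{b_0}$ for a suitable $b_0=b_0(c,\delta)$. This contradicts the hypothesis.
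\end{proof}

\subsection{Proof of Theorem~\ref{thm:dichotomy}, parts ii) and iii)}\label{app:hard}

\textbf{ii)} Since hard sets exist, there are circuits $C$ of arbitrarily large size that satisfy the hypothesis of Lemma~\ref{lem:cost}. Take $f=f_{dm}$, whose norm is at most $B$, and let $q\in\Pc_{B^c}$. If $q(D_2)\ge\frac12$, Lemma~\ref{lem:cost} gives $\KL q{p_f}\ge\tau/3$. Otherwise $q(D_4^c)\ge\frac12$, while $p_f(D_4^c)\le e^{-d}$ by Lemma~\ref{lem:phases}. Data processing then gives $\KL q{p_f}\ge d/2-\log2\ge\tau/3$. By \eqref{eq:params}, $\tau/3\ge B^{2/3-\delta}$ and $d\le B^{2/3}$.

\textbf{iii)} Choose $C$ with no $m^{-b}$-sampler of size at most $m^b$, where $b\ge b_0$ is large in terms of $c$ and $\delta$. Part ii) applies to this circuit. Suppose that $\TV(q,p_f)<1-B^{-c}$ for some $q\in\Pc_{B^c}$, generated by $G$. Let $P=p_f(\cdot\mid D_1)$, so that $\TV(P,p_f)\le e^{-d}$. The measure $\min(q,P)$ then has mass $\alpha\ge B^{-c}/2$. Put $q'=\min(q,P)/\alpha$. We have $q'\le q/\alpha$ and $\KL{q'}P\le\log(1/\alpha)\le\tau$.

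Consider the circuit that simulates $G$ once and outputs the signs of a uniform block, restricted to the input wires. Reweight the law of $\xi$ by the density $(dq'/dq)(G(\xi))$, which is at most $1/\alpha$. Under the new law $G(\xi)\sim q'$. By Lemma~\ref{lem:decode}, the output then has a law $\rho$ within $1/m$ of $U_C$. Under the original law, each $z$ is therefore output with probability at least $\alpha\rho(z)$. For large $b$ this is an $m^{-b}$-sampler of size at most $m^b$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:path}}\label{app:path}

We first record three properties of the value. Let $\ft$ be the solution at $\mu$. For all $\mu'$ and $f$,
\begin{align}
V(\mu')&\le V(\mu)+\ip{\ft}{\mu'-\mu}+\|\mu'-\mu\|^2/(2\eta),\label{eq:V1}\\
\tfrac\eta2\|\ft\|^2&\le V(\mu)\le\|\mu-\mu_{p_0}\|^2/(2\eta),\label{eq:V2}\\
V(\mu)&\ge\inf_{q\in\Qc}\ell_\mu(f,q).\label{eq:V3}
\end{align}
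In both orders, \eqref{eq:V3} follows from the definition, and the upper bound in \eqref{eq:V2} follows by taking $q=p_0$.

In the min-max order, $V(\mu)=\min_q\{\|\mu-\mu_q\|^2/(2\eta)+\KL q{p_0}\}$, and $\ft=(\mu-\mu_{\tilde q})/\eta$ for a minimizer $\tilde q$. This gives the lower bound in \eqref{eq:V2}. Using the same $\tilde q$ at $\mu'$ gives \eqref{eq:V1}.

In the max-min order, $F(f)=\inf_q\ell_\mu(f,q)$ is $\eta$-strongly concave. So $F(f)\le V(\mu)-\frac\eta2\|f-\ft\|^2$. Since $F(0)=0$, this gives the lower bound in \eqref{eq:V2}. Adding $\ip f{\mu'-\mu}$ to both sides and maximizing over $f$ gives \eqref{eq:V1}.

By \eqref{eq:V2}, $V(\hat\mu)$ is a bounded nonnegative function of the data. It is also symmetric. Differentiating the density of the sample gives $W'(K)=n\,\Cov(V(\hat\mu),g(X_1))$. Let $X'$ be a fresh draw from $P_K$, and let $\hat\mu'$ be the embedding with $X_1$ replaced by $X'$. Exchangeability of $X_1$ and $X'$ gives
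\[
W'(K)=n\,\E_K\bigl[(V(\hat\mu')-V(\hat\mu))\,(g(X')-g(X_1))_+\bigr].
\]
Define $\chi(x)=\E_{X'}[(k_{X'}-k_x)(g(X')-g(x))_+]\in\Hc$. Since $\|k_{x'}-k_x\|^2\le2$, we have $\|\chi(x)\|^2\le2$. The same exchangeability argument shows that $\ip h{\E\chi(X_1)}=\Cov_{P_K}(h,g)$ for each fixed $h\in\Hc$. By \eqref{eq:V1}, the bound $n\eta\ge1$, and the symmetry of $\ft$ in the data,
\[
W'(K)\le\E_K\ip{\ft}{\chi(X_1)}+1=\E_K\Bigl\langle\ft,\frac1n\sum_i\chi(X_i)\Bigr\rangle+1 .
\]
Replace the average by its mean. By the Cauchy--Schwarz inequality and \eqref{eq:V2}, this costs at most
\[
\sqrt{\E_K\|\ft\|^2\cdot2/n}\le\sqrt{4W/(n\eta)}\le2\sqrt W.
\]
The derivative of $\KL{P_K}{p_0}=\E_{P_K}f_K-A(f_K)$ is $\Cov_{P_K}(f_K,g)$. Therefore
\[
\Delta'(K)\le\E_K\Cov_{P_K}(\ft-f_K,g)+1+2\sqrt{W(K)} .
\]
Up to an additive constant, $\ft-f_K$ equals $h=\log(p_{\ft}/P_K)$. Since $0\le g\le1$, the covariance is at most
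\[
\E_{P_K}|h|=\KL{P_K}{p_{\ft}}+2\,\E_{P_K}h_+ .
\]
Finally $h_+\le e^{h-1}$ and $\E_{P_K}e^h=1$, so $2\,\E_{P_K}h_+\le2/e<1$. \qed

\subsection{Proof of Theorem~\ref{thm:estimator}}\label{app:estimator}

Take the family of Appendix~\ref{app:family}, for a large circuit satisfying the hypothesis of Lemma~\ref{lem:cost}. It has the form $f_K=f_0+Kg$ required by Lemma~\ref{lem:path}. By Lemma~\ref{lem:phases}, there are $0\le K_0<K_1\le dm$ with
\[
Z(K_0)=\zeta,\qquad Z(K_1)=1,\qquad K_1-K_0\le L:=\sigma^{-1}\log(1/\zeta)=c\,m^r\log d .
\]

\emph{The deficit is small at $K_0$.} By \eqref{eq:easy}, $\int|e^{f_{K_0}}-1|\,dp_0\le2\zeta$. After normalization, the $L^1$ distance between $P_{K_0}$ and $p_0$ is at most $4\zeta$. So $\|\mu_{P_{K_0}}-\mu_{p_0}\|\le4\zeta$. Since $\zeta^2=d^{-2c}\le B^{-c}\le\eta$, inequality \eqref{eq:V2} gives
\[
\Delta(K_0)\le W(K_0)\le\frac{16\zeta^2+1/n}{2\eta}\le9 .
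\]

\emph{The deficit is large at $K_1$.} Apply \eqref{eq:V3} with $f=f_{K_1}+\tau g=f_{K_1+\tau}$, whose norm is at most $B_0$ by Lemma~\ref{lem:norm}. Use \eqref{eq:gibbs} and take expectations, to get
\[
\Delta(K_1)\ge\tau\,\E_{P_{K_1}}g+\inf_{q\in\Qc}\bigl\{\KL q{P_{K_1}}-\tau\,\E_qg\bigr\}-\frac\eta2B_0^2 .
\]
We bound the three terms in turn. By \eqref{eq:easy}, $P_{K_1}(D_4)\ge1/(2+\zeta)\ge\frac13$, so the first term is at least $4^r\tau\sigma/6$. We have $\E_qg\le q(D_2)+2^r\sigma$, so by Lemma~\ref{lem:cost} the infimum is at least $-(2^r+1)\tau\sigma-\log2$. By \eqref{eq:params}, $\eta B_0^2\le\tau\sigma$. Since $r\ge8$,
\[
\Delta(K_1)\ge(4^r/6-2^r-2)\,\tau\sigma-\log2\ge2\tau\sigma .
\]

\emph{The risk is large in between.} Let $K_2\in(K_0,K_1]$ be the first point at which $\Delta=2\tau\sigma$. By the mean value theorem, some $K\in(K_0,K_2)$ has
\[
\Delta'(K)\ge(2\tau\sigma-9)/L\ge\tau\sigma/L .
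\]
We have $f_K\le dm$, and $e^{A(f_K)}\ge1-\zeta$ by \eqref{eq:easy}. Hence $\KL{P_K}{p_0}\le dm+1$ and $W(K)\le dm+1+2\tau\sigma\le2dm$. Lemma~\ref{lem:path} and \eqref{eq:params} now give
\[
\E_K\KL{P_K}{p_{\ft}}\ge\frac{d}{2c\,m^{2r+4}\log d}-2-2\sqrt{2dm}\ge\frac d{m^{2r+5}}\ge B^{2/3-\delta}.
\]
The middle inequality uses $\log d=O_{c,\delta}(\log m)$ and $d\ge m^{8r+36}$. Since $\|f_K\|\le B$, the choice $f^*=f_K$ proves the theorem. \qed

\end{document}
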